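\documentclass[prr,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\St}{\Sigma_{\rm tot}}
\newcommand{\peq}{p^{\rm eq}}
\newcommand{\Weq}{W^{\rm eq}}
\newcommand{\ptar}{p^{\rm f}}
\newcommand{\Am}{A_{\rm max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Game-theoretical emergence of Maxwell's demons in multipartite Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a game in which each subsystem of a multipartite Markov jump process chooses its own driving forces, at fixed kinetic prefactors. Each minimizes its steady-state fuel consumption plus a weighted penalty for missing a common target distribution. Cooperating subsystems could hold any target without dissipation. For any number of subsystems, and with no near-equilibrium assumption, we prove that this optimum is a Nash equilibrium exactly when the target differs from the Boltzmann distribution only by single-subsystem fields. For every other target, with bounded forces, generic weights and a stiff penalty, all Nash equilibria dissipate at a rate bounded away from zero. The conflict produces Maxwell's demons. For two binary subsystems with unconstrained forces, one subsystem delivers work in every dissipative Nash equilibrium. On general networks we prove work extraction for sufficiently unequal weights and bounded dissipation. When two $n$-state subsystems must agree up to a small error probability $\eps$ under a stiff penalty, we find two stable Nash equilibria with entropy production rates of the form $2\omega\ln(1/\eps)+O(1)$ and compute $\omega$. For the flip-symmetric binary task they are the only stable ones.
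\end{abstract}
\maketitle

\section{Introduction}
Molecular machines and signaling networks consist of parts that are fueled separately and must nevertheless stay correlated. Information thermodynamics shows that such parts can pass free energy to one another through their correlation~\cite{parrondo,horowitz,hartich}. One part can even turn heat from a single bath into work while another part pays. This arrangement is an autonomous Maxwell's demon~\cite{strasberg}, and it has been used to describe bacterial signal transduction~\cite{itosagawa}. The theory bounds what a demon can do, but it does not say why one should be present. A demon dissipates, whereas any stationary correlation can be held for free under detailed balance. Leighton has asked whether demons appear by chance in large random systems~\cite{leighton}. We ask whether they appear under selection for low fuel consumption.

Fujimoto and Ito proposed to treat the separate optimization of the parts as a game~\cite{fujimoto}. Their two binary subsystems carry out a finite-time transition near equilibrium, and each minimizes its partial entropy production plus a weighted error penalty. They obtained a trade-off between the two entropy productions, with the smallest total at equal weights. They suggested that such conflicts shape the thermodynamics of living systems, and left the many-body case open. The Pareto fronts of partial entropy productions, which describe the options of a single designer, have since been obtained beyond linear response~\cite{kamijima1,kamijima2}. Dey showed that the Nash feedback of two Langevin agents can break detailed balance and carry an information flow~\cite{dey}, for quadratic costs that are not thermodynamic.

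The partial entropy production, however, is not what a subsystem pays. Its fuel consumption also includes the free energy that it hands to the other subsystems~\cite{horowitz,large}. These transfers cancel in the total, so a single designer can ignore them. An individual subsystem has an incentive to be on the receiving side.

In this study, we keep the penalty of Ref.~\cite{fujimoto}, pass to the steady state, and charge each subsystem for its own fuel. We reduce the Nash equilibrium~\cite{nash} on any multipartite network to a condition on its cycles. From this condition we determine exactly which targets create a conflict, show that the conflict leads to work extraction, and derive a logarithmic energy cost of accuracy for a copying task. Nash equilibria of smooth games are known to be inefficient for generic payoffs~\cite{dubey}. Here the payoffs are fixed by thermodynamics, and we identify both the exceptions and the physical form of the inefficiency.

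\section{Setup}
\subsection{Markov jump process in multipartite model}
The system has $N\ge2$ subsystems and states $z=(z_1,\dots,z_N)$. Each $z_i$ moves on a finite connected graph with at least two vertices, and a jump changes one coordinate. Let $\E_i$ be the set of edges that change $z_i$. For $N=2$ we call the subsystems $X$ and $Y$. Each edge has a reference orientation $e=(z\to z')$, and flows and forces change sign when it is reversed. We write $\nabla_e f=f(z')-f(z)$, and $\B=\nabla^{\rm T}$ is the incidence matrix. The elements of $\Z=\ker\B$ are the cycle flows~\cite{schnakenberg}. A function on the edges is a gradient if and only if it is orthogonal to $\Z$. We let $P_i$ denote multiplication by the indicator of $\E_i$.

We set $k_{\rm B}T=1$. The undriven rates $\Weq$ are positive on all edges and obey detailed balance with a Boltzmann distribution $\peq$. A jump along $e\in\E_i$ takes a free energy $A_e$ from the fuel of subsystem $i$. As in Refs.~\cite{large,remlein}, this force changes the rates at a fixed kinetic prefactor:
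\begin{equation}
W_{z\to z'}=\Weq_{z\to z'}e^{A_e/2},\qquad W_{z'\to z}=\Weq_{z'\to z}e^{-A_e/2}.
\label{rates}
\end{equation}
The steady state $p$ and its flow $J$ satisfy
\begin{equation}
J_e=(\Gamma p)_e:=W_{z\to z'}p_z-W_{z'\to z}p_{z'},\qquad \B J=0 .
\end{equation}
Put $g=\ln(p/\peq)$ and $\alpha_e=(\Weq_{z\to z'}\Weq_{z'\to z}p_zp_{z'})^{-1/2}$. The thermodynamic force $F_e$, the flow, and the traffic $T_e=W_{z\to z'}p_z+W_{z'\to z}p_{z'}$ are then
\begin{equation}
F_e=A_e-\nabla_eg,\qquad J_e=\frac{2}{\alpha_e}\sinh\frac{F_e}{2},\qquad T_e=\frac{2}{\alpha_e}\cosh\frac{F_e}{2}.
\label{flow}
\end{equation}
Thus $A\mapsto(p,J)$ is a diffeomorphism onto the pairs of a positive distribution and a cycle flow. All distributions in this paper are positive.

Subsystem $i$ consumes fuel at the rate
\begin{equation}
Q_i=\sum_{e\in\E_i}J_eA_e=\Sigma_i+I_i,\qquad
\Sigma_i=\sum_{e\in\E_i}J_eF_e,\qquad I_i=\sum_{e\in\E_i}J_e\nabla_eg .
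\label{power}
\end{equation}
Here $\Sigma_i\ge0$ is its partial entropy production rate, and $I_i$ is the free energy that it passes to the others per unit time. Since $\sum_iI_i=0$, the total entropy production rate is $\St=\sum_iQ_i$.

We say that subsystem $i$ is \emph{coupled at $p$} if $g$ is not the sum of a function of $z_i$ and a function of the other coordinates. An important case is that of no interaction energy, where $\peq$ is a product. Then ``coupled'' means correlated with the rest, $Q_i$ is the heat released by subsystem $i$, and $I_i$ is the information flow~\cite{horowitz}. In that case $Q_i<0$ means that the rest of the system acts as a Maxwell's demon for subsystem $i$. For general $\peq$, it means that subsystem $i$ delivers work.

\subsection{Game-theoretical formulation}
Player $i$ chooses the forces on $\E_i$, subject to $|A_e|\le\Am\le\infty$, so as to minimize
\begin{equation}
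C_i=Q_i+\lambda_iD(p),\qquad D(p)=\frac12\sum_z\frac{(p_z-\ptar_z)^2}{\ptar_z}.
\label{cost}
\end{equation}
The target is $\ptar$, and the weights $\lambda_i$ are positive. A Nash equilibrium is a choice of forces from which no player can lower its cost alone. The \emph{cooperative optimum} $A=\nabla\ln(\ptar/\peq)$ gives $p=\ptar$ and $J=0$, so it minimizes $\sum_iC_i$. As in Ref.~\cite{fujimoto}, we are mainly interested in a stiff penalty, that is, in weights $\Lambda\lambda_i$ with $\Lambda\to\infty$.

We call $(p,J)$ a \emph{Nash state} for the weights $\lambda$ if it is the steady state of a Nash equilibrium with $\Am=\infty$ for some target. We shall see that only the ratios of the weights matter. To discuss stability we use the selection dynamics~\cite{dieckmann}
\begin{equation}
\frac{dA_e}{dt}=-\mu_e\frac{\partial C_i}{\partial A_e}\qquad(e\in\E_i),
\label{selection}
\end{equation}
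with adaptation speeds $\mu_e>0$. Consider the games with target $p$ and weights $\Lambda\lambda$. A Nash state $(p,J)$ is \emph{stable} if, for all large $\Lambda$, these games have Nash equilibria that are linearly stable for all $\mu$ and whose steady states tend to $(p,J)$ as $\Lambda\to\infty$.

\section{Overview of main results}
The first result decides which targets make the players dissipate.

\begin{theorem}\label{t1}
Let $\max_e|\nabla_e\ln(\ptar/\peq)|<\Am<\infty$.

(a) For any weights, the cooperative optimum is a Nash equilibrium if and only if no subsystem is coupled at $\ptar$.

(b) For any weights a Nash equilibrium exists. Every Nash equilibrium has $D\le K/\min_i\lambda_i$, where $K$ does not depend on the weights.

(c) Let subsystem $i$ be coupled at $\ptar$, and fix $\lambda_j$ for $j\ne i$. For every $\lambda_i$, with at most one exception, there is $c>0$ such that $\St\ge c$ in all Nash equilibria with weights $\Lambda\lambda$ and sufficiently large $\Lambda$.
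\end{theorem}

The second result concerns work extraction. For $N=2$ we write $\alpha_X=\sum_{e\in\E_X}\alpha_e$, and likewise $\alpha_Y$.

\begin{theorem}\label{t2}
(a) Let subsystem $i$ be coupled at $p$, and let $K>0$. There is $r_0>0$ such that, if $\lambda_i\le r_0\lambda_j$ for all $j\neq i$, every Nash state $(p,J)$ with $\St\le K$ has $Q_i<0$. If $N=2$ and $K$ is large enough, such a Nash state exists for every sufficiently small ratio of the weights.

(b) For two binary subsystems, a Nash state $(p,J)$ exists for every $p$ and all weights. Every Nash state with $J\ne0$ has $Q_XQ_Y<0$. If the subsystems are coupled at $p$, then $(p,0)$ is a Nash state if and only if $\lambda_X/\lambda_Y=\alpha_X/\alpha_Y$.
\end{theorem}

The third result concerns a copying task. Let $X$ and $Y$ each move on the complete graph with $n\ge2$ vertices. They must agree except with probability $\eps$:
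\begin{equation}
p^\eps_{(y,y)}=(1-\eps)\rho_y,\qquad p^\eps_{(x,y)}=\eps\,\sigma_{xy}\quad(x\ne y),
\end{equation}
where $\rho$ and $\sigma$ are fixed distributions. With $k_{yy'}=\Weq_{(y,y)\to(y,y')}$, define
\begin{equation}
\nu_Y=\min_{u\in\mathbb{R}^n}\sum_{y\ne y'}\rho_yk_{yy'}e^{u_{y'}-u_y},\qquad
\omega=\nu_Y\,e^{-1-\lambda_Y/\lambda_X}.
\label{omega}
\end{equation}
If $\rho$ is stationary for the rates $k$, the minimum is at $u=0$, and $\nu_Y$ is the undriven jump frequency of $Y$. We call the task \emph{flip-symmetric} if $n=2$, $\rho$ and $\sigma$ are uniform, and $\Weq$ equals a constant $k_X$ on all jumps of $X$ and a constant $k_Y$ on all jumps of $Y$.

\begin{theorem}\label{t3}
(a) For any $\rho$, $\sigma$, undriven rates and weights, and all sufficiently small $\eps$, there is a stable Nash state $(p^\eps,J)$ with
\begin{equation}
\St=2\omega\ln\frac1\eps+O(1),\qquad Q_Y=-2\Big(1+\frac{\lambda_Y}{\lambda_X}\Big)\omega+o(1).
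\label{esa}
\end{equation}
There is a second one with the roles of $X$ and $Y$ exchanged.

(b) For the flip-symmetric task and sufficiently small $\eps$, these two are the only stable Nash states with distribution $p^\eps$.

(c) For the flip-symmetric task with $k_X=k_Y$, $\lambda_X=\lambda_Y$ and $\eps<1/2$, let $\eps_{\rm c}\simeq2.4\times10^{-3}$ solve
\begin{equation}
(1-2\eps_{\rm c})\ln\frac{1-\eps_{\rm c}}{\eps_{\rm c}}=6 .
\label{threshold}
\end{equation}
For $\eps>\eps_{\rm c}$, the only Nash state with distribution $p^\eps$ has $J=0$, and it is stable. For $\eps<\eps_{\rm c}$ it is not stable, and there are exactly two others, both stable.
\end{theorem}

\section{Physical importance and example}
\subsection{Physical interpretation based on information flow}
If each player paid $\Sigma_i$ instead of $Q_i$, the cooperative optimum would always be a Nash equilibrium, because every cost would be at its minimum, zero. The conflict therefore comes from the transfer $I_i$ in Eq.~\eqref{power}. When a coupled player leaves the cooperative optimum, $\Sigma_i$ and $D$ grow at second order, whereas $I_i$ can fall at first order. The player gains by using up a correlation that its partners keep restoring. One might expect a stiff penalty to suppress this. Theorem~\ref{t1} shows that the penalty fixes the distribution but generically leaves a circulating flow. Separate selection for low fuel consumption thus creates a dissipation that the task does not require.

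\subsection{Example: four-state model and the cost of accuracy}
The four-state network of Theorem~\ref{t2}(b) is the standard model of an autonomous demon~\cite{strasberg,horowitz}. It is also the model of kinase activity and receptor methylation in Ref.~\cite{fujimoto}. Arbitrary forces need not make either subsystem deliver work, but in a Nash state any nonzero flow does. A dissipation-free outcome requires the weights to match the kinetics through $\lambda_X/\lambda_Y=\alpha_X/\alpha_Y$. Equal weights are in general not enough. At high accuracy even this balance fails to protect the system: by Theorem~\ref{t3}(c), two identical subsystems split into a demon and an engine. A similar emergence of exploitation between identical players is known in the iterated prisoner's dilemma~\cite{kaneko}.

Equation~\eqref{esa} has the form of the energy--speed--accuracy relation of Lan \emph{et al.} for sensory adaptation~\cite{lan}. There the dissipation is needed for the function. Here the same accuracy is available at zero dissipation, so the cost is entirely strategic.

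The following heuristic explains the constants; the proof is in Appendix~\ref{aE}. In the binary task, let $X$ and $Y$ push toward agreement with forces $a\gg b$. Errors appear at the rate $k_Ye^{-b/2}$ and last for a time $e^{-a/2}/k_X$. For each error, $X$ spends $a$ and $Y$ receives $b$. Player $X$ minimizes $a$ plus a penalty proportional to $e^{-a/2}$, so it settles where its penalty per error equals $2$. The penalty per error for $Y$ is then $2\lambda_Y/\lambda_X$. Player $Y$ minimizes $e^{-b/2}(2\lambda_Y/\lambda_X-b)$ and chooses $b=2(1+\lambda_Y/\lambda_X)$, whatever accuracy is required. It keeps making errors at the rate $\omega$, and $X$ must repair them ever faster.

\section{Nash equilibrium solution far from equilibrium}
Let $(Lf)(z)=\sum_{z'}W_{z\to z'}[f(z')-f(z)]$. Define $V_i$, up to a constant, by the Poisson equation
\begin{equation}
\sum_{z'}W_{z\to z'}\,(\nabla V_i+P_iA)_{z\to z'}=Q_i\qquad\text{for all }z.
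\label{poisson}
\end{equation}
The value $V_i(z)$ is the excess fuel that subsystem $i$ will use when the system starts at $z$. For $e\in\E_i$ put
\begin{equation}
G_e=2\tanh\frac{F_e}{2}+A_e+\nabla_eV_i,\qquad M_e=w_iG_e,\qquad w_i=\frac1{\lambda_i}.
\label{M}
\end{equation}
These are smooth functions of $(p,J)$. On $\Z$ we define the quadratic form $S(\delta J)=\delta J\cdot(\partial_JM)\,\delta J$, where the derivative is taken at fixed $p$.

\begin{proposition}\label{p1}
(a) When the other players' forces are fixed, the pairs $(p,J)$ that player $i$ can produce form a convex set, on which $Q_i$ is convex.

(b) A pair $(p,J)$ is a Nash state if and only if
\begin{equation}
M\cdot\delta J=0\qquad\text{for all }\delta J\in\Z .
\label{law}
\end{equation}
Equation~\eqref{law} also holds at every Nash equilibrium with $\max_e|A_e|<\Am$.

(c) A Nash state is stable if $S$ is positive definite. It is not stable if $\dim\Z=1$ and $S$ is negative definite.
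\end{proposition}

The proof is in Appendix~\ref{aA}. Equation~\eqref{law} is a loop rule for the weighted marginal costs. The penalty has dropped out of it, so it relates the flow directly to the distribution that is maintained.

\section{Entropy production for the Nash equilibrium solution}
We use the inner product $\langle\xi,\zeta\rangle=\sum_e\xi_e\zeta_e/\alpha_e$ and let $\Pi$ be the orthogonal projection onto the complement of the gradients. Projections of this kind define the housekeeping entropy production~\cite{yoshimura}. The strength of the conflict at $p$ is measured by
\begin{equation}
\Theta=\sum_iw_i\,\Pi P_iH_i,\qquad H_i=\Pi P_i\nabla g .
\label{theta}
\end{equation}
We show in Appendix~\ref{aB} that the $i$th term of $\Theta$ is nonzero exactly when subsystem $i$ is coupled. We also prove the following quantitative form of Theorem~\ref{t1}(c). With $\Theta$ evaluated at $\ptar$ and the normalization $\max_iw_i=1$,
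\begin{equation}
\liminf_{\Lambda\to\infty}\ \inf_{\text{Nash equilibria}}\St\ \ge\ c_0\|\Theta\|^2,
\label{bound}
\end{equation}
where $c_0>0$ does not depend on the weights.

In linear irreversible thermodynamics the solution is explicit (Appendix~\ref{aC}). For $p$ near $\peq$ there is exactly one Nash state with small $J$. It is stable, and
\begin{equation}
F=-\Big[\sum_iw_i(R_i+R_i^2)\Big]^{-1}\Theta+O(|g|^2),\qquad R_i=\Pi P_i\Pi ,
\label{linear}
\end{equation}
where the inverse is taken on the range of $\Pi$.

As a many-body example, take $N$ spins $z_i=\pm1$ with undriven flip rates $k_i$, and let $p\propto\exp(\sum_{i<j}\gamma_{ij}z_iz_j)$. For a given pair put $\theta_i=1-\theta_j=k_i/(k_i+k_j)$. Then
\begin{equation}
\St=\sum_{i<j}\frac{2k_ik_j}{k_i+k_j}\chi_{ij}^2\gamma_{ij}^2+O(|\gamma|^3),\qquad
\chi_{ij}=\frac{\lambda_ik_i-\lambda_jk_j}{\lambda_ik_i(1+\theta_i)+\lambda_jk_j(1+\theta_j)}.
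\label{spins}
\end{equation}
To this order, each bond dissipates in proportion to its mutual information $\gamma_{ij}^2/2$. The spins are ranked by the single number $\lambda_ik_i$. On each bond, the spin with the larger value pays, and the other recovers more than half of the payment as work. The fraction tends to $1/2$ when the weight of the receiver tends to zero, which is the familiar value for an engine at maximum power~\cite{broeck}.

\section{Conclusion and discussion}
We have shown that subsystems which each minimize their own fuel consumption generically dissipate whenever their common task couples them. The outcome can be a Maxwell's demon that nobody designed, and accurate copying can acquire a logarithmic energy cost. An observed information flow, or an observed relation between energy and accuracy, is therefore not by itself evidence that the function requires dissipation.

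Several restrictions remain. We assumed time-independent forces and the kinetic law~\eqref{rates}, and Theorem~\ref{t3} relies on the fact that this law allows arbitrarily fast repair. Beyond the four-state model, we proved work extraction only for very unequal weights at bounded dissipation, for accurate copying, and bond by bond for weakly coupled spins. Stability is local, with $\Lambda\to\infty$ taken before $\eps\to0$. Without flip symmetry we do not exclude further stable Nash states with less dissipation than Eq.~\eqref{esa}. Finally, a biological application requires parts that are selected on separate fuel budgets, which has to be examined case by case.

\appendix

\section{Calculation of Nash equilibrium solution}\label{aA}
In this section we prove Proposition~\ref{p1}.

\emph{Part (a).} Player $i$ can produce $(p,J)$ exactly when $\B J=0$, $J_e=(\Gamma p)_e$ off $\E_i$, and each $J_e$ on $\E_i$ lies between the flows that the forces $\pm\Am$ would give at $p$. These conditions are linear in $(p,J)$. On this set,
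\begin{equation}
Q_i=\St-\sum_{e\notin\E_i}A_eJ_e,\qquad \St=\sum_e2J_e\arsinh\frac{J_e}{2m_e},\qquad m_e=\frac1{\alpha_e},
\label{convex}
\end{equation}
and the subtracted sum is linear. The function $x\arsinh x$ is strictly convex. Each term of $\St$ is therefore a perspective of a convex function, so it is jointly convex in $(J_e,m_e)$. It is also nonincreasing in $m_e$, and $m_e\propto\sqrt{p_zp_{z'}}$ is concave in $p$. Hence each term is convex in $(p,J)$. In particular, if $Q_i$ plus a differentiable convex function of $p$ is stationary with respect to the forces on $\E_i$, it is at its global minimum over these forces.

\emph{Part (b).} We use the standard sensitivity formula for Markov processes~\cite{cao}, which we rederive. A variation of the forces gives
\begin{equation}
\delta J=s+\Gamma\delta p,\qquad s_e=\tfrac12T_e\,\delta A_e,\qquad \B\,\delta J=0 .
\label{response}
\end{equation}
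Given a function $\psi$, let $u_\psi$ solve $Lu_\psi=p\cdot\psi-\psi$. Since $L=(\B\Gamma)^{\rm T}$,
\begin{equation}
\psi\cdot\delta p=-u_\psi\cdot\B\Gamma\delta p=s\cdot\nabla u_\psi .
\label{sens}
\end{equation}
Now $Q_i=p\cdot q_i$ with $q_i(z)=\sum_{z'}W_{z\to z'}(P_iA)_{z\to z'}$, and $u_{q_i}=V_i$. For $e\in\E_i$, the derivative of $p\cdot q_i$ with respect to $A_e$ at fixed $p$ is $J_e+T_eA_e/2$. Using $J_e/T_e=\tanh(F_e/2)$, we obtain
\begin{equation}
\frac{\partial Q_i}{\partial A_e}=\frac{T_e}{2}G_e,\qquad
\frac{\partial C_i}{\partial A_e}=\lambda_i\frac{T_e}{2}\big(M_e+\nabla_eu_{D'}\big),
\label{grad}
\end{equation}
where $D'_z=p_z/\ptar_z-1$. At an interior Nash equilibrium $M$ is thus a gradient, which is Eq.~\eqref{law}.

Conversely, let $M=\nabla u$. Choose $\ptar=p/(c+Lu)$, with $c>-\min Lu$ fixed by normalization. Then $D'=Lu+{\rm const}$ and $u_{D'}=-u$. All derivatives $\partial C_i/\partial A_e$ in Eq.~\eqref{grad} vanish, and by part (a) we have a Nash equilibrium.

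\emph{Part (c).} We use a weighted Jacobian in the manner of Rosen~\cite{rosen}. Let $(p^*,J^*)$ be the Nash state, and take the target $p^*$ and the weights $\Lambda\lambda$. By Eqs.~\eqref{response} and \eqref{grad}, the Nash equilibria are the zeros of the one-form
\begin{equation}
\Omega=\sum_i\sum_{e\in\E_i}\frac{1}{\Lambda\lambda_i}\frac{\partial C_i}{\partial A_e}\,dA_e=dD+\frac1\Lambda M\cdot(dJ-\Gamma\,dp).
\end{equation}
Its vanishing means that $D'-\Lambda^{-1}\Gamma^{\rm T}M$ is constant and that Eq.~\eqref{law} holds. At $\Lambda^{-1}=0$ these equations have the solution $(p^*,J^*)$. Their Jacobian there is block triangular, and it is invertible if $S$ is definite. By the implicit function theorem, there is a unique nearby zero for large $\Lambda$, and it tends to $(p^*,J^*)$.

At this zero the Jacobian of $\Omega$ in the coordinates $(p,J)$ is
\begin{equation}
\begin{pmatrix}D''+O(\Lambda^{-1})&O(\Lambda^{-1})\\ O(\Lambda^{-1})&\Lambda^{-1}[\mathsf{S}+o(1)]\end{pmatrix},
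\end{equation}
where $\mathsf S$ is a matrix with quadratic form $S$. The Jacobian $\mathsf N$ in the coordinates $A$ is congruent to it, because $\Omega$ vanishes at the point. The linearization of Eq.~\eqref{selection} is $\dot x=-\mathsf{U}\mathsf{N}x$ with $\mathsf U$ positive and diagonal. If $S>0$, the symmetric part of $\mathsf N$ is positive definite for large $\Lambda$, by a Schur complement. Then $x\cdot\mathsf{U}^{-1}x$ is a strict Lyapunov function. If $\dim\Z=1$ and $S<0$, then $\det\mathsf N<0$ for large $\Lambda$, so $-\mathsf{U}\mathsf{N}$ has a positive eigenvalue. \qed

\section{Lower bound on the entropy production}\label{aB}
In this section we prove Theorem~\ref{t1} and Eq.~\eqref{bound}.

At $J=0$ we have $p_zW_{z\to z'}=1/\alpha_e$, $A=\nabla g$ and $Q_i=0$. Equation~\eqref{poisson} then says that $\nabla V_i+P_i\nabla g$ is $\langle\cdot,\cdot\rangle$-orthogonal to all gradients, so it equals $H_i$. Therefore
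\begin{equation}
P_iG=P_iH_i,\qquad \Pi M=\Theta\qquad\text{at }J=0 .
\label{zero}
\end{equation}
Next, $H_i=0$ means that $P_i\nabla g=\nabla f$ for some $f$. This holds exactly when $f$ depends only on $z_i$ and $g-f$ does not depend on $z_i$. Moreover,
\[
\langle H_i,\Pi P_iH_i\rangle=\|P_iH_i\|^2,\qquad \|H_i\|^2=\langle P_iH_i,\nabla g\rangle .
\]
Hence
\begin{equation}
\Pi P_iH_i=0\iff P_iH_i=0\iff H_i=0\iff\text{subsystem $i$ is not coupled}.
\label{equiv}
\end{equation}

\emph{Part (a).} The cooperative optimum is interior and has $D'=0$. By Eqs.~\eqref{grad} and \eqref{zero} and convexity, it is a Nash equilibrium if and only if $P_iH_i=0$ for all $i$. Now apply Eq.~\eqref{equiv}.

\emph{Part (b).} Best responses exist by compactness. They are unique, because $D$ is strictly convex in $p$ and $\St$ is strictly convex in $J$ at fixed $p$. They are therefore continuous, and Brouwer's theorem gives a Nash equilibrium.

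Let $(p,J)$ belong to any Nash equilibrium. The segment from $(p,J)$ to $(\ptar,0)$ respects the bounds on the forces, which are linear in $(p,J)$. Let $v$ be the initial velocity of $A$ along it. By compactness, $v$ is bounded independently of the weights. Since the constraint is a box, $P_iv$ is an admissible direction for player $i$, and so
\[
w_i\,\partial_{P_iv}Q_i+\partial_{P_iv}D\ge0 .
\]
Summing over $i$ and using $\partial_vD=-2D$ gives $2D\le\sum_iw_i\,\partial_{P_iv}Q_i\le2K\max_iw_i$.

\emph{Part (c).} Take Nash equilibria with $\Lambda\to\infty$. By part (b) and compactness, we may assume that their steady states converge to some $(\ptar,J)$. Equation~\eqref{flow} gives $\St\ge\|F\|^2$. If a bound on the forces is active in the limit, then on that edge $|F_e|\ge\Am-\max_{e'}|\nabla_{e'}g|>0$. Thus $\St$ exceeds a positive constant that does not depend on the weights. Otherwise Eq.~\eqref{law} holds for large $\Lambda$, and hence in the limit. Then Eq.~\eqref{zero} gives
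\[
\|\Theta\|=\|\Pi[M(\ptar,0)-M(\ptar,J)]\|\le K'\|F\|\le K'\sqrt{\St},
\]
where $K'$ is a Lipschitz constant of $G$ as a function of $F$ on the compact admissible set. Since $\|\Theta\|$ is bounded for $w_i\le1$, both cases give Eq.~\eqref{bound}. Finally, $\Theta$ is affine in $w_i$, with a nonzero slope by Eq.~\eqref{equiv}. It therefore vanishes for at most one $\lambda_i$. \qed

\section{Nash equilibrium solution in linear irreversible thermodynamics}\label{aC}
At $(\peq,0)$ we have $A=0$ and $M=0$. To first order around this point, $F=\alpha J$ lies in the range of $\Pi$, and $Q_i=0$. Equation~\eqref{poisson} gives $\nabla V_i+P_iA=\Pi P_iA$. Thus, to first order,
\begin{equation}
P_iG=P_iF+P_i\Pi P_i(F+\nabla g),\qquad \Pi M=\sum_iw_i(R_i+R_i^2)F+\Theta .
\label{lin}
\end{equation}
The $R_i$ are positive semidefinite and sum to the identity on the range of $\Pi$. Hence $S$ is positive definite, and the implicit function theorem gives local uniqueness and Eq.~\eqref{linear}. Stability follows from Proposition~\ref{p1}(c).

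For the spins, fix a pair and put $\zeta_i=P_i\nabla(z_iz_j)$ and $\zeta_j=P_j\nabla(z_iz_j)$. Then $\|\zeta_i\|^2=2k_i$. The vector $\zeta_i$ is orthogonal to $\zeta_j$, to the vectors of all other pairs, and to the gradient of every other monomial. Hence $\Pi\zeta_i=-\Pi\zeta_j=\theta_j\zeta_i-\theta_i\zeta_j$. Let this pair contribute $x\,\Pi\zeta_i$ to $F$. By Eq.~\eqref{lin}, its contribution to $M$ is
\[
w_i\theta_j[\gamma_{ij}+(1+\theta_j)x]\,\zeta_i+w_j\theta_i[\gamma_{ij}-(1+\theta_i)x]\,\zeta_j .
\]
This is a gradient when the two coefficients agree, that is, for $x=\chi_{ij}\gamma_{ij}$. The contributions of the pair to $Q_i$ and $Q_j$ are
\[
\frac{2k_ik_j}{k_i+k_j}\,x(\gamma_{ij}+\theta_jx)\qquad\text{and}\qquad-\frac{2k_ik_j}{k_i+k_j}\,x(\gamma_{ij}-\theta_ix).
\]
Their sum gives Eq.~\eqref{spins}. For $\chi_{ij}>0$, the recovered fraction is $(1-\theta_i\chi_{ij})/(1+\theta_j\chi_{ij})$. It exceeds $1/2$ because $\chi_{ij}<1/(1+\theta_i)$, and it tends to $1/2$ as $\lambda_j\to0$.

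\section{Work extraction in Nash equilibrium}\label{aD}
In this section we prove Theorem~\ref{t2}. We first treat the limit in which one weight is negligible.

\begin{lemma}\label{l1}
If $P_iG$ is a gradient at $(p,J)$, then $Q_i\le0$. The inequality is strict if subsystem $i$ is coupled at $p$.
\end{lemma}
\begin{proof}
Let $P_iG=\nabla u$, so that $u$ depends only on $z_i$. Hold the function $\psi=Lu$ fixed. By Eqs.~\eqref{sens} and \eqref{grad}, $Q_i+\psi\cdot p$ is stationary in the forces on $\E_i$, so it is at its global minimum. Since $\psi\cdot p=0$, any other forces $A'$ on $\E_i$ satisfy
\begin{equation}
Q_i\le Q_i'+\psi\cdot p' ,
\label{dev}
\end{equation}
where primes refer to the process with the forces $A'$.

Suppose that $u$ is not constant. Choose a maximizer $x^*$ of $u$ that has a neighbor with smaller $u$. Then $\psi(z)<0$ whenever $z_i=x^*$. Let $d(z)$ be the graph distance from $z_i$ to $x^*$, and take $A'=-t\nabla d$ on $\E_i$. Then $Q_i'=-tJ'\cdot\nabla d=0$. Moreover,
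\[
L'd\le c_1e^{-t/2}-c_2e^{t/2}\mathbf 1_{z_i\ne x^*}
\]
with constants $c_1,c_2>0$. As $p'\cdot L'd=0$, the distribution $p'$ concentrates on $z_i=x^*$ when $t\to\infty$. For large $t$, Eq.~\eqref{dev} gives $Q_i<0$.

Suppose that $u$ is constant. Then $\psi=0$, and $A'=0$ gives $Q_i\le0$. Assume that $Q_i=0$, so that $A'=0$ is also a minimizer. There $\nabla V_i'=0$, and Eq.~\eqref{grad} gives $F'=0$ on $\E_i$. Hence $g'$ does not depend on $z_i$. On the segment from $(p,J)$ to $(p',J')$, the convex function $Q_i$ is constant, so every term of $\St$ in Eq.~\eqref{convex} is affine. For $e\notin\E_i$, this term is $(x-y)\ln(x/y)$ with $x=W_{z\to z'}p_z$ and $y=W_{z'\to z}p_{z'}$. Its second derivative along the segment is $(x+y)(\delta x/x-\delta y/y)^2$. Thus $p'/p$ takes equal values at the two ends of $e$. It follows that $g-g'$ depends only on $z_i$, and subsystem $i$ is not coupled.
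\end{proof}

\emph{Part (a), sign of $Q_i$.} Suppose that the claim fails. Then there are Nash states $(p,J)$ with $\St\le K$, $Q_i\ge0$ and $\lambda_i/\lambda_j\to0$ for all $j\ne i$. Their flows are bounded, so a subsequence converges. The gradients $\lambda_iM$ converge to $P_iG$, which is therefore a gradient. This contradicts Lemma~\ref{l1}.

\emph{Part (a), existence.} Let $i=X$ and $r=\lambda_X/\lambda_Y$. Write $\Z=\Z_Y\oplus\Z'$, where $\Z_Y$ consists of the cycle flows supported on $\E_Y$. Let $\Psi_r(p,J)$ be the linear form on $\Z$ given by $G$ on $\Z_Y$ and by $P_XG+rP_YG$ on $\Z'$. For $r>0$ its zeros are the Nash states.

We first bound the zeros of $\Psi_0$. At such a zero $P_XG$ is a gradient, so Lemma~\ref{l1} gives $\sum_{e\in\E_X}J_e(F_e+\nabla_eg)\le0$. This bounds $J$ on $\E_X$. For $\delta J\in\Z_Y$ we have
\begin{equation}
0=G\cdot\delta J=\sum_e\Big(F_e+2\tanh\frac{F_e}{2}\Big)\delta J_e .
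\label{acyc}
\end{equation}
The flow $P_YJ$ thus contains no directed cycle, and it decomposes into paths from its sources to its sinks. Since $\B P_YJ=-\B P_XJ$, each of its entries is at most $\sum_{e\in\E_X}|J_e|$ in modulus. These bounds are uniform as the distribution moves along the segment from $\peq$ to $p$. All zeros along this homotopy therefore lie in one open ball of $\Z$.

At $\peq$ we have $Q_X=\Sigma_X$, so the only zero is $J=0$. This zero is nondegenerate. Indeed, let $\delta J=F/\alpha$ be in the kernel of the linearization. Pairing the linearized $P_XG$ of Eq.~\eqref{lin} with $\delta J$ gives $\|P_XF\|^2+\|\Pi P_XF\|^2=0$. Hence $\delta J\in\Z_Y$, and the linearization of Eq.~\eqref{acyc} gives $2\|F\|^2=0$. By homotopy invariance, $\Psi_0(p,\cdot)$ has Brouwer degree $\pm1$ on the ball. The same holds for $\Psi_r(p,\cdot)$ when $r$ is small, so it has a zero in the ball. Any $K$ that bounds $\St$ on the ball is large enough.

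\emph{Part (b).} Orient the four edges along the cycle, so that $J$ is a single number. Equation~\eqref{law} reads $\Phi(J):=\sum_eM_e=0$, and $S$ has the sign of $\Phi'(J)$.

By Eq.~\eqref{response}, $\delta J=\sum_e\kappa_es_e$ with $\kappa_e=1-[\Gamma(\B\Gamma)^{-1}\B]_{ee}$, where $\B\Gamma$ acts on vectors with zero sum. By the matrix determinant lemma, $\kappa_e\det(\B\Gamma)$ is the determinant, on the same space, of the generator with the edge $e$ removed. Both generators are irreducible, so each determinant is a product of three eigenvalues with negative real parts. Hence $\kappa_e>0$.

Let $\kappa_i=\sum_{e\in\E_i}\kappa_e$ and $\mathcal A_i=\sum_{e\in\E_i}A_e$, so that $Q_i=J\mathcal A_i$. Take $s=1$ on $\E_i$ and $s=0$ elsewhere, and compare the variation of $J\mathcal A_i$ with Eq.~\eqref{grad}. This gives
\begin{equation}
\Phi(J)=\sum_{i=X,Y}w_i\Big(\kappa_i\mathcal A_i+2\sum_{e\in\E_i}\tanh\frac{F_e}{2}\Big).
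\label{Phi}
\end{equation}
For large $|J|$ all terms have the sign of $J$, so $\Phi$ has a zero. At a zero with $J\ne0$, multiplication by $J$ gives $w_X\kappa_XQ_X+w_Y\kappa_YQ_Y<0$. Since $Q_X+Q_Y>0$, we obtain $Q_XQ_Y<0$.

At $J=0$ we have $\alpha\,\Gamma\delta p=-\nabla(\delta p/p)$. Multiplying Eq.~\eqref{response} by $\alpha_e$ and summing around the cycle gives $\kappa_i=\alpha_i/(\alpha_X+\alpha_Y)$. Also $\mathcal A_X=-\mathcal A_Y=\sum_{e\in\E_X}\nabla_eg$, which is nonzero for coupled subsystems. Thus $\Phi(0)=0$ if and only if $w_X\alpha_X=w_Y\alpha_Y$. \qed

\section{Nash equilibrium solution at high accuracy}\label{aE}
In this section we prove Theorem~\ref{t3}. We write $\ell=2\ln(1/\eps)$.

\emph{Part (a), coordinates.} Call $(x,y)$ an error state if $x\ne y$. There are three kinds of edges: \emph{slips} $(y,y)\to(y,y')$ in $\E_Y$, \emph{repairs} $(y,y')\to(y',y')$ in $\E_X$, and \emph{side edges} between two error states. Each error state meets exactly one slip and one repair.

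Call $\phi=(\phi_{yy'})_{y\ne y'}$ balanced if $\sum_{y'}\phi_{yy'}=\sum_{y'}\phi_{y'y}$ for all $y$. For balanced $\phi$, let $c(\phi)$ be the cycle flow that puts $\phi_{yy'}$ on both edges of the path $(y,y)\to(y,y')\to(y',y')$. For each side edge $e$, fix a cycle flow $c_e$ that equals $1$ on $e$ and vanishes on the other side edges. Every cycle flow has a unique representation
\begin{equation}
J=c(\phi)+\eps\sum_{e\ {\rm side}}j_ec_e .
\end{equation}
We keep $(\phi,j)$ in a compact set on which $\phi>0$. Below, ``smooth'' means smooth in $(\phi,j,\eps)$ up to $\eps=0$. We write $f\approx f'$ if $f-f'$ and its first derivatives in $(\phi,j)$ are $O(\eps\ell)$.

\emph{Rates.} The two one-way fluxes on an edge are $(T_e\pm J_e)/2$, where $T_e=(J_e^2+4\alpha_e^{-2})^{1/2}$, and their product is $\alpha_e^{-2}$. This product is proportional to $\eps(1-\eps)$ on slips and repairs, and to $\eps^2$ on side edges. Dividing the fluxes by $p^\eps$, we find that slips and side edges have smooth positive rates in both directions. A repair has the forward rate $a_e/\eps$, with $a_e$ smooth and positive, and its backward rate is $\eps$ times a smooth function.

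Thus $A_e$ is smooth on slips and side edges, and $A_e-\ell$ is smooth on repairs. On slips and repairs, the values of these functions at $\eps=0$ depend only on $\phi$, and $\tanh(F_e/2)=J_e/T_e\approx1$. On a slip, $A_e\approx2\ln[\phi_{yy'}/(\rho_yk_{yy'})]$. On a side edge, $F_e=2\arsinh(\eps\alpha_ej_e/2)$, where $\eps\alpha_e$ and $\nabla_eg$ are constants.

\emph{Poisson equation.} Regard Eq.~\eqref{poisson} as a linear system for $Q_i$ and for $V_i$ modulo constants. Multiply the rows of the error states by $\eps$. The coefficient matrix is then smooth. At $\eps=0$, the homogeneous error rows say that $\nabla V_i=0$ on repairs. The remaining rows become the homogeneous Poisson equation of the irreducible chain with rates $\phi_{yy'}/\rho_y$. They force $Q_i=0$ and a constant $V_i$. The matrix is therefore invertible for small $\eps$.

It follows that $Q_i$ and $\nabla V_i$ have the form $f+\ell f'$ with smooth $f$ and $f'$, as the inhomogeneous terms do. In the row of an error state, every term except that of its repair carries a factor $\eps$. Hence
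\begin{equation}
\nabla_eV_X\approx-A_e,\qquad\nabla_eV_Y\approx0\qquad\text{on repairs}.
\end{equation}
The two ends of a side edge in $\E_X$ are repaired to the same state. On such an edge, $\nabla_eV_Y\approx0$, and $\nabla_eV_X$ is approximated by a difference of two repair forces, in which $\ell$ cancels. Altogether,
\begin{equation}
M_e-w_Y\nabla_eV_Y\approx
\begin{cases}
2w_X&\text{on repairs},\\
2w_Y\{1+\ln[\phi_{yy'}/(\rho_yk_{yy'})]\}&\text{on slips},\\
w_i[F_e+2\tanh(F_e/2)]+f_e(\phi)&\text{on side edges in }\E_i,
\end{cases}
\label{limit}
\end{equation}
where the $f_e$ are smooth functions of $\phi$ alone.

\emph{Solution.} The gradient $w_Y\nabla V_Y$ does not affect Eq.~\eqref{law}. In the limit $\eps\to0$, the equations $M\cdot c(\delta\phi)=0$ become
\[
\sum_{y\ne y'}\delta\phi_{yy'}\Big(1+\frac{\lambda_Y}{\lambda_X}+\ln\frac{\phi_{yy'}}{\rho_yk_{yy'}}\Big)=0\qquad\text{for all balanced }\delta\phi .
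\]
The function minimized in Eq.~\eqref{omega} is coercive modulo constants, so it has a minimizer $u$. Put
\[
\phi^*_{yy'}=e^{-1-\lambda_Y/\lambda_X}\rho_yk_{yy'}e^{u_{y'}-u_y}.
\]
Stationarity in $u$ says that $\phi^*$ is balanced. It solves the equations above, and $\sum\phi^*_{yy'}=\omega$.

The limit of each remaining equation $M\cdot c_e=0$ involves only $\phi$ and $j_e$. As a function of $j_e$, its left side maps onto $\mathbb R$ with a positive derivative. It therefore has a unique solution $j_e^*$, at which we denote this derivative by $d_e>0$. The Jacobian of the limiting system is block triangular. Its diagonal blocks are the positive definite form $2w_Y\sum\delta\phi^2/\phi^*$ and the numbers $d_e$. The zero $(\phi^*,j^*)$ is thus nondegenerate. For small $\eps$, Eq.~\eqref{law} has a unique solution in a fixed neighborhood of it, at distance $O(\eps\ell)$.

At this solution the repairs give $Q_X=\omega\ell+O(1)$. The slips give
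\[
Q_Y=2\sum_{y\ne y'}\phi^*_{yy'}\ln\frac{\phi^*_{yy'}}{\rho_yk_{yy'}}+o(1)=-2\Big(1+\frac{\lambda_Y}{\lambda_X}\Big)\omega+o(1).
\]
This proves Eq.~\eqref{esa}.

\emph{Stability.} For a variation $(\delta\phi,\delta j)$ put $\eta=\sqrt\eps\,\delta j$. By Eq.~\eqref{limit}, the mixed terms of $S$ are $O(\eps\ell)|\delta\phi||\delta j|$. Hence
\[
S=2w_Y\sum_{y\neq y'}\frac{\delta\phi_{yy'}^2}{\phi^*_{yy'}}+\sum_{e\ {\rm side}}d_e\eta_e^2+O(\sqrt\eps\,\ell)\big(|\delta\phi|^2+|\eta|^2\big).
\]
This is positive definite for small $\eps$, and Proposition~\ref{p1}(c) applies. Exchanging $X$ and $Y$ gives the second Nash state.

\emph{Part (b).} Orient the cycle along the slips and repairs. Put $h=\ln[(1-\eps)/\eps]$ and $v=J/\sqrt{\eps(1-\eps)}$. Both edges of subsystem $i$ carry the thermodynamic force $F_i=2\arsinh(v/k_i)$. The driving force is $a=h+F_X$ on repairs and $-b$ on slips, where $b=h-F_Y$.

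At fixed rates, raise the probability of each agreeing state by $\delta$ and lower that of each error state by $\delta$. The flow changes by $-2k_X\cosh(a/2)\,\delta$ on a repair and by $2k_Y\cosh(b/2)\,\delta$ on a slip. Equation~\eqref{response} therefore gives $\kappa_X+\kappa_Y=1$ and the ratio below, and Eq.~\eqref{Phi} becomes
\begin{equation}
\frac\Phi2=w_X\Big(\kappa_Xa+2\tanh\frac{F_X}2\Big)+w_Y\Big({-\kappa_Yb}+2\tanh\frac{F_Y}2\Big),\qquad
\frac{\kappa_X}{\kappa_Y}=\frac{k_Y\cosh(b/2)}{k_X\cosh(a/2)} .
\label{sym}
\end{equation}
Consider a sequence of stable Nash states with $\eps\to0$. After passing to a subsequence, $v$ is bounded or tends to $\pm\infty$.

Suppose that $v$ is bounded. On bounded intervals of $v$, the function $\Phi/(2h)$ converges in $C^1$ to $w_X\bar\kappa-w_Y(1-\bar\kappa)$, where
\[
\frac{\bar\kappa}{1-\bar\kappa}=\frac{k_Y}{k_X}e^{-(F_X+F_Y)/2}.
\]
The limit has a strictly negative derivative. Hence $\Phi'<0$ for small $\eps$, which contradicts stability by Proposition~\ref{p1}(c).

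Suppose that $v\to+\infty$. Then $\Phi=0$ requires $b>0$, and so $\kappa_X\le2(k_Y/k_X)e^{-(F_X+F_Y)/2}$. Using $a=b+F_X+F_Y$, we rewrite $\Phi=0$ as
\[
(w_Y\kappa_Y-w_X\kappa_X)\,b=w_X\kappa_X(F_X+F_Y)+2w_X\tanh\frac{F_X}2+2w_Y\tanh\frac{F_Y}2 .
\]
Thus $b\to2(1+\lambda_Y/\lambda_X)$, and the flow $J=k_Y[(1-\eps)e^{-b/2}-\eps e^{b/2}]/2$ tends to $\omega/2=\phi^*$. By the local uniqueness in part (a), these states eventually coincide with the first one found there. The case $v\to-\infty$ gives the second one by symmetry.

\emph{Part (c).} Now $F_X=F_Y=F$, and $\kappa_X=[1-\tanh(h/2)\tanh(F/2)]/2$. Equation~\eqref{sym} becomes
\[
\frac{\Phi}{2w_X}=F-\Big(h\tanh\frac h2-4\Big)\tanh\frac F2 .
\]
The slope at $F=0$ has the sign of $6-h\tanh(h/2)$. The nonzero roots solve $F\coth(F/2)=h\tanh(h/2)-4$. The left side is even in $F$, and for $F>0$ it increases from $2$ to $\infty$ with a positive derivative. Nonzero roots therefore exist exactly when $h\tanh(h/2)>6$. There are then two of them, and $\Phi'>0$ at both. Since $\tanh(h/2)=1-2\eps$, the threshold is Eq.~\eqref{threshold}, and Proposition~\ref{p1}(c) completes the proof. \qed

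\begin{thebibliography}{99}
\bibitem{parrondo} J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa, Thermodynamics of information, Nat. Phys. \textbf{11}, 131 (2015).
\bibitem{horowitz} J. M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X \textbf{4}, 031015 (2014).
\bibitem{hartich} D. Hartich, A. C. Barato, and U. Seifert, Stochastic thermodynamics of bipartite systems: transfer entropy inequalities and a Maxwell's demon interpretation, J. Stat. Mech. P02016 (2014).
\bibitem{strasberg} P. Strasberg, G. Schaller, T. Brandes, and M. Esposito, Thermodynamics of a physical model implementing a Maxwell demon, Phys. Rev. Lett. \textbf{110}, 040601 (2013).
\bibitem{itosagawa} S. Ito and T. Sagawa, Maxwell's demon in biochemical signal transduction with feedback loop, Nat. Commun. \textbf{6}, 7498 (2015).
\bibitem{leighton} M. P. Leighton, Will a large complex system be a Maxwell demon?, arXiv:2603.03248.
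\bibitem{fujimoto} Y. Fujimoto and S. Ito, Game-theoretical approach to minimum entropy productions in information thermodynamics, arXiv:2112.14035.
\bibitem{kamijima1} T. Kamijima, K. Funo, and T. Sagawa, Finite-time thermodynamic bounds and tradeoff relations for information processing, arXiv:2409.08606.
\bibitem{kamijima2} T. Kamijima, A. Takatsu, K. Funo, and T. Sagawa, Optimal finite-time Maxwell's demons in Langevin systems, arXiv:2410.11603.
\bibitem{dey} A. Dey, Foresight-dependent entropy production in stochastic two-agent dynamics, arXiv:2610.30189.
\bibitem{large} S. J. Large, J. Ehrich, and D. A. Sivak, Free-energy transduction within autonomous systems, arXiv:2008.03402.
\bibitem{nash} J. F. Nash, Equilibrium points in $n$-person games, Proc. Natl. Acad. Sci. USA \textbf{36}, 48 (1950).
\bibitem{dubey} P. Dubey, Inefficiency of Nash equilibria, Math. Oper. Res. \textbf{11}, 1 (1986).
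\bibitem{schnakenberg} J. Schnakenberg, Network theory of microscopic and macroscopic behavior of master equation systems, Rev. Mod. Phys. \textbf{48}, 571 (1976).
\bibitem{remlein} B. Remlein and U. Seifert, Optimality of nonconservative driving for finite-time processes with discrete states, Phys. Rev. E \textbf{103}, L050105 (2021).
\bibitem{dieckmann} U. Dieckmann and R. Law, The dynamical theory of coevolution: a derivation from stochastic ecological processes, J. Math. Biol. \textbf{34}, 579 (1996).
\bibitem{kaneko} Y. Fujimoto and K. Kaneko, Emergence of exploitation as symmetry breaking in iterated prisoner's dilemma, Phys. Rev. Research \textbf{1}, 033077 (2019).
\bibitem{lan} G. Lan, P. Sartori, S. Neumann, V. Sourjik, and Y. Tu, The energy--speed--accuracy trade-off in sensory adaptation, Nat. Phys. \textbf{8}, 422 (2012).
\bibitem{yoshimura} K. Yoshimura, A. Kolchinsky, A. Dechant, and S. Ito, Housekeeping and excess entropy production for general nonlinear dynamics, Phys. Rev. Research \textbf{5}, 013017 (2023).
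\bibitem{broeck} C. Van den Broeck, Thermodynamic efficiency at maximum power, Phys. Rev. Lett. \textbf{95}, 190602 (2005).
\bibitem{cao} X.-R. Cao and H.-F. Chen, Perturbation realization, potentials, and sensitivity analysis of Markov processes, IEEE Trans. Autom. Control \textbf{42}, 1382 (1997).
\bibitem{rosen} J. B. Rosen, Existence and uniqueness of equilibrium points for concave $N$-person games, Econometrica \textbf{33}, 520 (1965).
\end{thebibliography}

\end{document}
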